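# Exact convergence rates of block proximal iteratively reweighted algorithm with extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block proximal iteratively reweighted algorithm with extrapolation leaves the block order and the extrapolation parameter free at every iteration. In this paper, we ask which convergence rates these choices can produce. We attach a finite set of exponents to a tame objective and prove that every run either converges linearly or satisfies $\|x^k-x^*\|\asymp k^{-1/(l-2)}$ for some $l$ in this set. The Kurdyka-Łojasiewicz (KL) analysis gives only an upper bound, which can be arbitrarily far from every true rate. The result also holds for the $\ell_p$ version of the algorithm and for every sequence with the usual sufficient decrease and relative error properties. Conversely, every finite set of exponents occurs for some convex objective, on which the block order alone, or arbitrarily small extrapolation alone, can select any of them from an open set of initial points.

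**Keywords.** Block coordinate update; Extrapolation; Exact convergence rate; Characteristic exponent

## 1. Introduction

We study the problem
$$
\min_{x\in\mathbb R^n}\ F(x):=f(x_{s_1},\dots,x_{s_m})+\lambda\sum_{i=1}^m\sum_{j\in s_i}h(g(x_j)),\qquad \lambda>0, \tag{1.1}
$$
where $s_1,\dots,s_m$ partition $\{1,\dots,n\}$ and the following conditions hold.

**Assumption 1.**

1. $\nabla f$ is locally Lipschitz, and each $\nabla_{s_i}f$ is Lipschitz in $x_{s_i}$, uniformly in the other blocks.
2. $g:\mathbb R\to\mathbb R_+$ is convex.
3. $h$ is concave, with a positive Lipschitz derivative, on an interval containing the image of $g$.
4. $F$ is coercive.

Typical instances are least squares and logistic regression with the log penalty or a smoothed $\ell_p$ penalty. Lu et al. [13] proposed a proximal iteratively reweighted algorithm for such problems, and Sun et al. [17] proved its global convergence under the KL property. Xu and Yin [21] analyzed block prox-linear steps with extrapolation in an essentially cyclic order. Zhang and Yang [22] combined these ideas in the block proximal iteratively reweighted algorithm with extrapolation (BPIREe). When $F$ has KL exponent $\theta\in(\frac12,1)$ at the limit $x^*$, they obtain
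$$
\|x^k-x^*\|=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big). \tag{1.2}
$$

Estimates of the form (1.2) go back to Attouch and Bolte [1] and are available for a large class of descent methods [2, 4]. Much work has gone into computing $\theta$; see Li and Pong [12] and, recently, Josz and Ouyang [9]. Even with the best $\theta$, however, (1.2) is only an upper bound. It does not exclude a rate such as $1/(k\log k)$ or $e^{-\sqrt k}$, a continuum of powers, or endless alternation between two powers.

More is known for gradient flows. In their proof of Thom's gradient conjecture, Kurdyka, Mostowski and Parusiński [10] attached finitely many *characteristic exponents* to an analytic function. They showed that along a convergent trajectory, $(F(x)-F(x^*))/\|x-x^*\|^l$ has a nonzero limit for one such exponent $l$, and that the secants converge. Kurdyka and Parusiński [11] treated o-minimal structures, and Choi and Hung [5] classified the decay rates of analytic gradient flows and related evolution equations. In discrete time, Ochiai et al. [15] found exact rates for alternating projections in special configurations. The results for flows do not carry over as stated, since neither limit in [10] need exist for BPIREe (Example 5.1).

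In this paper, we determine which rates the freedom in BPIREe can produce.

- Every run on a tame objective is linearly convergent or has the exact order $k^{-1/(l-2)}$. The exponent $l$ lies in a finite set that does not depend on the blocks, their order, the stepsizes or the extrapolation (Theorem 3.8).
- The same holds for all descent sequences in the sense of [2], on nonsmooth and extended-valued objectives. For this class the set of possible exponents is identified exactly (Theorem 3.7). We know of no earlier two-sided rate theorem for this class.
- For log-regularized least squares in a given dimension, one finite set serves all data. The same is true for $\ell_p$ regularization with a given $p$ (Corollary 4.3).
- The order or the extrapolation can decide which exponent occurs (Example 5.1), and (1.2) may be far from the rate of every run (Example 5.2).

The notion of a characteristic exponent, and the idea of monitoring $(F(x)-F(x^*))/\|x-x^*\|^l$, are taken from [10]. The new point is that the two descent inequalities suffice to trap this ratio between positive constants, without smoothness or a fixed metric.

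Section 2 collects the required tools. Section 3 proves the rate theorems, and Section 4 treats $\ell_p$ regularization. Examples are given in Section 5 and conclusions in Section 6.

**Notations.** The norm is Euclidean. We write $u\lesssim v$ if $u\le Cv$ eventually, $u\asymp v$ if $u\lesssim v\lesssim u$, and $u\sim v$ if $u/v\to1$. The positive constants $c,C$ may change from line to line.

## 2. Preliminaries

For a proper closed function $F$, let $\partial F$ be its limiting subdifferential and put $\sigma(x):=\operatorname{dist}(0,\partial F(x))$.

**Definition 2.1.** A number $\theta\in[0,1)$ is a *KL exponent* of $F$ at $x^*$ if there is $c>0$ such that $\sigma(x)\ge c(F(x)-F(x^*))^\theta$ whenever $\|x-x^*\|<c$ and $0<F(x)-F(x^*)<c$.

**Definition 2.2.** Fix a polynomially bounded o-minimal structure on the real field [6], and call its sets and maps *definable*. A proper closed function is *tame* if its restriction to every ball is definable.

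Examples of such structures are the semialgebraic sets, the globally subanalytic sets, and the expansion of the latter by all real powers [14]. In particular, an analytic loss plus a log or $\ell_p$ penalty is tame.

**Lemma 2.3** ([6, 14] for (i) and (ii); [3], together with (ii), for (iii) and (iv)).

(i) *Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection. The members of a definable family have a bounded number of connected components. A definable function of one variable is $C^1$ and monotone on each of finitely many intervals that cover its domain up to finitely many points.*

(ii) *For a definable function $\psi(\pi,r)$ there is a finite set $S\subset\mathbb R$ with the following property. If $\psi(\pi,r)>0$ for all small $r>0$, then $\psi(\pi,r)\sim cr^l$ as $r\downarrow0$, for some $c>0$ and $l\in S$ depending on $\pi$. These powers are definable, and $S\subset\mathbb Q$ in the globally subanalytic case.*

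(iii) *If $F$ is tame and $\gamma$ is a bounded definable curve in $\operatorname{dom}\partial F$, then $|(F\circ\gamma)'|\le\sigma(\gamma)\|\gamma'\|$ except at finitely many points.*

(iv) *A tame function has a KL exponent $\theta\in[\frac12,1)$ at each point of its domain.*

Definable functions have one-sided limits, so l'Hôpital's rule gives two further facts. If $\psi(r)\sim cr^l$ is definable with $l>0$, and $\gamma$ is a definable arc with $\|\gamma(r)-x^*\|=r$, then
$$
\frac{r\psi'(r)}{\psi(r)}\to l,\qquad \gamma'(r)\to e,\qquad \frac{\gamma(r)-x^*}{r}\to e\qquad(r\downarrow0) \tag{2.1}
$$
for some unit vector $e$.

## 3. Block Proximal Iteratively Reweighted Algorithm with Extrapolation

At iteration $k$, BPIREe [22] chooses a block $b_k\in\{s_1,\dots,s_m\}$ and changes only that block. Write $d^k=x^k-x^{k-1}$. Let $k^-$ be the previous iteration at which $b_k$ was chosen, with $d^{k^-}=0$ if there is none. The update is
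$$
\begin{aligned}
\hat x^k&=x^{k-1}+\beta_kd^{k^-},\qquad w_j^{k-1}=\lambda h'(g(x_j^{k-1})),\\
x^k_{b_k}&=\arg\min_z\Big\{\langle\nabla_{b_k}f(\hat x^k),z\rangle+\frac1{2\alpha_k}\|z-\hat x^k_{b_k}\|^2+\sum_{j\in b_k}w^{k-1}_jg(z_j)\Big\}.
\end{aligned} \tag{3.1}
$$
Let $L_k$ be a Lipschitz constant of the partial gradient in this block. Put $\rho_k=L_k$, or $\rho_k=0$ if $f$ is convex in the block. For fixed $\delta\in(0,1)$ and $0<\underline\alpha\le\bar\alpha$, we require
$$
\underline\alpha\le\alpha_k\le\min\{\bar\alpha,1/L_k\},\qquad \beta_k^2\Big(\frac1{\alpha_k}+\rho_k\Big)\le\frac{\delta^2}{\alpha_{k^-}}. \tag{3.2}
$$
This is a block form of the condition in [20]. It includes the choice $\alpha_k=1/(2L_k)$, $0\le\beta_k\le\frac\delta6\sqrt{L_{k^-}/L_k}$ of [22]. All choices may depend on the history of the run.

**Assumption 2.** There is $T$ such that any $T$ consecutive iterations update every block.

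The next assumption is imposed in [22]. We use it only for the statement about objective values.

**Assumption 3.** $F(x^k)\le F(x^{k-1})$ for all $k$.

**Definition 3.1.** A sequence $\{y^t\}$ is a *descent sequence for $F$ at $x^*\in\operatorname{dom}F$* if $x^*$ is one of its cluster points and there are constants $a,M>0$ and numbers $D_t\ge0$, $E_t\to0$ such that, for all large $t$,
$$
\|y^t-y^{t-1}\|\le D_t,\qquad E_{t-1}-E_t\ge aD_t^2, \tag{3.3}
$$
$$
\sigma(y^t)\le MD_t,\qquad 0\le E_t-\big(F(y^t)-F(x^*)\big)\le MD_t^2. \tag{3.4}
$$

**Remark 1.** The choice $E_t=F(y^t)-F(x^*)$, $D_t=\|y^t-y^{t-1}\|$ gives the conditions of Attouch, Bolte and Svaiter [2]. Thus the definition covers forward-backward splitting and proximal alternating linearized minimization [4] under their usual hypotheses.

The following lemma uses a standard Lyapunov construction; compare [8, 21].

**Lemma 3.2.** *Under Assumptions 1–2 and (3.2), the sequence $y^t=x^{2Tt}$ is a descent sequence for $F$ at some point $x^*$, with $D_t=\sum_{2T(t-1)<k\le2Tt}\|d^k\|$.*

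*Proof.* The subproblem in (3.1) is $1/\alpha_k$-strongly convex. Compare its minimizer with $x^{k-1}_{b_k}$, and add the inequalities
$$
\begin{aligned}
f(x^k)&\le f(\hat x^k)+\langle\nabla f(\hat x^k),x^k-\hat x^k\rangle+\tfrac{L_k}2\|x^k-\hat x^k\|^2,\\
f(\hat x^k)+\langle\nabla f(\hat x^k),x^{k-1}-\hat x^k\rangle&\le f(x^{k-1})+\tfrac{\rho_k}2\|x^{k-1}-\hat x^k\|^2 .
\end{aligned}
$$
The concavity of $h$ and (3.2) then give
$$
F(x^k)\le F(x^{k-1})-\frac{\|d^k\|^2}{2\alpha_k}+\delta^2\frac{\|d^{k^-}\|^2}{2\alpha_{k^-}}.
$$
Let $k(i)\le k$ be the latest update of block $s_i$, and put
$$
V_k=F(x^k)+\delta^2\sum_{i=1}^m\frac{\|d^{k(i)}\|^2}{2\alpha_{k(i)}},
$$
omitting blocks that have not yet been updated. Then
$$
V_{k-1}-V_k\ge\frac{1-\delta^2}{2\bar\alpha}\|d^k\|^2. \tag{3.5}
$$
By coercivity, $\{x^k\}$ is bounded and $d^k\to0$. Take a cluster point $x^*$ of $\{y^t\}$ and put $E_t=V_{2Tt}-F(x^*)$. Since $F$ is continuous, $E_t\to0$. Inequality (3.5) and the Cauchy-Schwarz inequality give (3.3). The definition of $V_k$ gives the second part of (3.4).

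For the first part, let $k=2Tt$, $j\in s_i$ and $\kappa=k(i)$. Optimality in (3.1) gives $v_j\in\partial g(x_j^k)$ with
$$
\nabla_jf(\hat x^\kappa)+(x^\kappa_j-\hat x^\kappa_j)/\alpha_\kappa+w_j^{\kappa-1}v_j=0.
$$
The vector with entries $\nabla_jf(x^k)+\lambda h'(g(x^k_j))v_j$ belongs to $\partial F(x^k)$. Subtract the displayed identity from its $j$th entry. The numbers $v_j$ and $\beta_\kappa$ are bounded, and $\nabla f$ and $h'\circ g$ are locally Lipschitz. Hence this entry is at most
$$
C\big(\|x^k-x^\kappa\|+\|d^\kappa\|+\|d^{\kappa^-}\|\big)
$$
in absolute value. This is $O(D_t)$, because $\kappa^->k-2T$. ∎

**Definition 3.3.** The *rate spectrum* $\Lambda(F,x^*)$ is the set of all $l>2$ for which there is a definable arc $\gamma\to x^*$, $\gamma\ne x^*$, along which
$$
F(\gamma)-F(x^*)\asymp\|\gamma-x^*\|^l,\qquad \sigma(\gamma)\lesssim\|\gamma-x^*\|^{l-1}.
$$

The spectrum depends only on $F$ near $x^*$ and is unchanged by invertible affine changes of variables. Such an arc can always be parametrized by $r=\|\gamma-x^*\|$.

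**Lemma 3.4.** *Let $F$ be tame and $x^*\in\operatorname{dom}F$. Write $r=\|x-x^*\|$ and $G(x)=F(x)-F(x^*)$.*

(i) *For every open ball $B$, the union of the sets $\Lambda(F,z)$, $z\in B\cap\operatorname{dom}F$, is finite. It remains finite when $F$ ranges over a definable family of closed functions on $B$. It is rational in the globally subanalytic case.*

(ii) *For every $K>0$ there are $\eta_0,C_0>0$ such that*
$$
r<\eta_0,\qquad 0<G(x)\le\eta_0r^2,\qquad r\sigma(x)\le KG(x)
$$
*imply $C_0^{-1}\le G(x)/r^l\le C_0$ for some $l\in\Lambda(F,x^*)$.*

(iii) *There is $c_0>0$ such that $r\sigma(x)\ge c_0G(x)$ whenever $r<c_0$ and $0<G(x)<c_0$.*

*Proof.* See Appendix A. ∎

For a single analytic germ, (i) and (ii) correspond to [10, Section 4], and (iii) is the Bochnak-Łojasiewicz inequality.

In the rest of this section, $F$ is tame and $r_t=\|y^t-x^*\|$. The next lemma is the usual KL argument [2].

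**Lemma 3.5.** *A descent sequence at $x^*$ converges to $x^*$, and $0\in\partial F(x^*)$. If $\theta\in[\frac12,1)$ is a KL exponent at $x^*$, then $r_t\lesssim E_t^{1-\theta}$.*

*Proof.* By (3.3), $E_t$ eventually decreases to $0$ and $D_t\to0$. If $E_t=0$ for a large $t$, the sequence is eventually equal to $x^*$. Otherwise, for large $t$ with $y^t$ near $x^*$, (3.4) gives
$$
E_t^\theta\le\max\{G(y^t),0\}^\theta+(MD_t^2)^\theta\le CD_t .
$$
By concavity, $E_t^{1-\theta}-E_{t+1}^{1-\theta}\ge cD_{t+1}^2/D_t$, and so
$$
2D_{t+1}\le D_t+C\big(E_t^{1-\theta}-E_{t+1}^{1-\theta}\big).
$$
Sum from a large $t$ at which $y^t$ is close enough to $x^*$. By induction the sequence stays in the KL neighborhood, and $\sum_{j>t}D_j\le D_t+CE_t^{1-\theta}$. It therefore converges to $x^*$. Since $D_t\le\sqrt{E_{t-1}/a}$,
$$
r_{t-1}\le2D_t+CE_t^{1-\theta}\lesssim E_{t-1}^{1-\theta}.
$$
Finally, $F(y^t)\to F(x^*)$ and $\sigma(y^t)\to0$, so $0\in\partial F(x^*)$. ∎

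We now show that a sequence which is not fast must settle on one exponent. We read $E_t/r_t^2=+\infty$ when $r_t=0$.

**Lemma 3.6.** *Let $\{y^t\}$ be a descent sequence at $x^*$ with $E_t>0$ and $\liminf E_t/r_t^2=0$. Then there is $l\in\Lambda(F,x^*)$ such that, for all large $t$,*
$$
r_{t-1}\le2r_t,\qquad C^{-1}r_t^l\le E_t\le Cr_t^l,
$$
*where $C$ depends only on $F,x^*,a,M$.*

*Proof.* Write $\Lambda=\Lambda(F,x^*)$ and take $\theta$ as in Lemma 3.5. Fix $N$ larger than $1/(1-\theta)$ and than every element of $\Lambda$. Take $\eta_0,C_0$ from Lemma 3.4(ii) with $K=2^{N+1}M/a$, and put
$$
C_1=2C_0,\qquad \eta=\min\Big\{\frac a4,\ \frac{\eta_0}4,\ \frac{a^2}{8M4^N}\Big\}.
$$
For $l\in\Lambda$, say that $t$ lies in *band $l$* if $C_1^{-1}\le E_t/r_t^l\le C_1$. All indices below are large, so $r_t$ is as small as needed.

*Step 1: one iteration.* Suppose that $E_{t-1}\le\eta r_{t-1}^2$. Then (3.3) gives $D_t\le r_{t-1}/2$, so
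$$
r_{t-1}\le2r_t,\qquad D_t\le r_t,\qquad E_t\le4\eta r_t^2. \tag{3.6}
$$
We claim that $t$ lies in a band, or else
$$
E_t/r_t^\nu\le E_{t-1}/r_{t-1}^\nu\qquad\text{for all }\nu\in[0,N]. \tag{3.7}
$$
Suppose first that $aD_tr_t\ge2^NE_t$. Since $(1+z)^N\le1+2^Nz$ on $[0,1]$,
$$
\frac{E_{t-1}}{E_t}\ge1+\frac{aD_t^2}{E_t}\ge1+2^N\frac{D_t}{r_t}\ge\Big(1+\frac{D_t}{r_t}\Big)^N\ge\Big(\frac{r_{t-1}}{r_t}\Big)^\nu,
$$
which is (3.7).

Suppose instead that $aD_tr_t<2^NE_t$. By (3.6) and the choice of $\eta$, we have $MD_t^2\le E_t/2$. Then (3.4) gives
$$
E_t/2\le G(y^t)\le E_t\le\eta_0r_t^2,\qquad r_t\sigma(y^t)\le Mr_tD_t\le KG(y^t).
$$
Lemma 3.4(ii) puts $t$ in a band, which proves the claim.

In either case $E_t\le\eta r_t^2$. This follows from (3.7) with $\nu=2$, or from $l>2$ when $t$ lies in band $l$. Since $\liminf E_t/r_t^2=0$, induction shows that (3.6) and the claim hold for all large $t$. By (3.6), we also have
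$$
E_t/r_t^\nu\le2^\nu E_{t-1}/r_{t-1}^\nu\qquad(\nu\ge0). \tag{3.8}
$$

*Step 2: choice of $l$.* If bands were visited only finitely often, (3.7) would give $E_t\lesssim r_t^N$. This contradicts Lemma 3.5, because $N(1-\theta)>1$ and $0<r_t\to0$. Let $l$ be the largest exponent whose band is visited infinitely often, and put $R_t=E_t/r_t^l$.

*Step 3: the upper bound.* Start from a late visit to band $l$, and suppose inductively that $R_{t-1}\le C_1$. By (3.8), $R_t\le2^lC_1$. Thus $t$ is not in a band $l'<l$, where $R_t\ge C_1^{-1}r_t^{l'-l}$ would be too large. Either $t$ lies in a band $l'\ge l$, or (3.7) holds. Both give $R_t\le C_1$.

*Step 4: the lower bound.* Let $t'\ge t$ be the first index lying in a band. For large $t$, the exponent of that band is at most $l$, so $R_{t'}\ge C_1^{-1}$. If $t'>t$, apply (3.7) at the indices strictly between $t$ and $t'$, and (3.8) at $t'$. In all cases $R_t\ge2^{-l}C_1^{-1}$. ∎

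**Theorem 3.7.** *Let $F$ be tame and let $\{y^t\}$ be a descent sequence at $x^*$. Exactly one of the following holds.*

(i) *$\|y^t-x^*\|\lesssim\varrho^t$ for some $\varrho\in(0,1)$.*

(ii) *For some $l$ in the finite set $\Lambda(F,x^*)$,*
$$
\|y^t-x^*\|\asymp\sum_{j>t}\|y^j-y^{j-1}\|\asymp t^{-\frac1{l-2}},\qquad E_t\asymp t^{-\frac l{l-2}}.
$$
*If $F(y^t)$ is nonincreasing, then also $F(y^t)-F(x^*)\asymp t^{-l/(l-2)}$.*

*The constants in (ii) depend only on $F,x^*,a,M$, although the index from which they apply depends on the sequence. Conversely, every $l\in\Lambda(F,x^*)$ occurs for some descent sequence of the form in Remark 1.*

*Proof.* We may assume that $E_t>0$. For large $t$, either $MD_t^2\ge E_t/2$, or $G(y^t)\ge E_t/2$ and Lemma 3.4(iii) applies. Hence
$$
D_t\ge c\min\{\sqrt{E_t},\,E_t/r_t\}. \tag{3.9}
$$
If $\liminf E_t/r_t^2>0$, then (3.3) and (3.9) give $E_{t-1}\ge(1+c)E_t$. Since $r_t\lesssim\sqrt{E_t}$, alternative (i) follows.

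Otherwise, Lemma 3.6 gives $E_t\asymp r_t^l$ and $E_{t-1}\asymp E_t$. Put $\chi=1-2/l$. By (3.3) and (3.9), $E_{t-1}-E_t\ge cE_t^{1+\chi}$, so
$$
E_t^{-\chi}-E_{t-1}^{-\chi}\ge\chi E_{t-1}^{-1-\chi}(E_{t-1}-E_t)\ge c .
$$
Thus $E_t\lesssim t^{-l/(l-2)}$ and $r_t\lesssim t^{-1/(l-2)}$.

For the reverse bounds, let Lemma 3.6 apply from $t_0$ on. Take $t$ so large that $r_{t_0}>2r_t$, and let $j\in[t_0,t)$ be the last index with $r_j>2r_t$. Then $r_j\le2r_{j+1}\le4r_t$, and
$$
r_t\le r_j-r_t\le\sum_{i=j+1}^tD_i\le\sqrt{tE_j/a}\le C\sqrt{t\,r_t^l}.
$$
Therefore $r_t\gtrsim t^{-1/(l-2)}$ and $E_t\gtrsim t^{-l/(l-2)}$. The remaining length is at least $r_t$ and at most
$$
\sum_{j>t}D_j\le\sum_{i\ge0}\sqrt{2^it\,E_{2^it}/a}\lesssim t^{-1/(l-2)}.
$$

If $F(y^t)$ is nonincreasing, choose $j\in(t,2t]$ with $aD_j^2\le E_t/t$. Then
$$
E_t\ge G(y^t)\ge G(y^j)\ge E_{2t}-\frac{ME_t}{at}\gtrsim t^{-l/(l-2)}.
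$$

For the converse, take an arc $\gamma(r)$ as in Definition 3.3, and put $y^t=\gamma(t^{-1/(l-2)})$ for large $t$. By (2.1),
$$
\|y^t-y^{t-1}\|\asymp r_t^{l-1},\qquad F(y^{t-1})-F(y^t)\asymp r_t^{2l-2}.
$$
Together with $\sigma(y^t)\lesssim r_t^{l-1}$, these give (3.3) and (3.4). ∎

In particular, $\Lambda(F,x^*)$ does not depend on the structure used to define it.

**Theorem 3.8.** *Suppose that $F$ in (1.1) is tame, Assumptions 1–2 hold, and $\{x^k\}$ is generated by BPIREe with (3.2). Then $x^k$ converges to a critical point $x^*$. Either the convergence is R-linear, or*
$$
\|x^k-x^*\|\asymp k^{-\frac1{l-2}}\qquad\text{for some }l\in\Lambda(F,x^*).
$$
*In the second case, under Assumption 3, we also have $F(x^k)-F(x^*)\asymp k^{-l/(l-2)}$. Only finitely many exponents occur among all runs that start in a given bounded set.*

*Proof.* Apply Lemma 3.2, Lemma 3.5 and Theorem 3.7. For $2Tt\le k\le2T(t+1)$,
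$$
\|x^k-y^t\|\le D_{t+1}\le\sqrt{E_t/a}.
$$
By the proof of Theorem 3.7, this bound decays linearly in case (i) and is $o(r_t)$ in case (ii). Under Assumption 3, $F(x^k)$ lies between $F(y^{t+1})$ and $F(y^t)$. Finally, $F(x^*)\le F(x^0)$ by (3.5). The limits therefore lie in a bounded set, and Lemma 3.4(i) applies. ∎

The spectrum is related to (1.2) as follows. For the link between growth and KL exponents at strict minimizers, compare Phạm [16].

**Corollary 3.9.** *Every KL exponent $\theta$ at $x^*$ satisfies $\theta\ge1-1/l$ for all $l\in\Lambda(F,x^*)$. If $x^*$ is a strict local minimizer and $\frac12$ is not a KL exponent, then $1-1/\max\Lambda(F,x^*)$ is the least KL exponent. In that case, (1.2) with this exponent is attained by a descent sequence.*

*Proof.* Along an arc as in Definition 3.3, $r^{l\theta}\lesssim\sigma\lesssim r^{l-1}$. This proves the first statement.

For the second, $x^*$ is not isolated in $\operatorname{dom}F$. Let $\gamma(r)$ be a definable choice of minimizer of $G$ on the sphere of radius $r$ about $x^*$, with $G(\gamma(r))\sim c_1r^l$. Then $G(x)\gtrsim\|x-x^*\|^l$ near $x^*$. By Lemma 3.4(iii), $1-1/\max\{l,2\}$ is a KL exponent, so $l>2$.

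Choose definably a minimizer $z(r)$ of $G+8c_1r^{l-2}\|\cdot-\gamma(r)\|^2$ on a small fixed closed ball about $x^*$. Comparison with $\gamma(r)$ gives $\|z(r)-\gamma(r)\|\le r/2$ and $G(z(r))\le 2c_1r^l$ for small $r$. Hence $\|z(r)-x^*\|\asymp r$ and $G(z(r))\asymp r^l$. Optimality gives $\sigma(z(r))\le8c_1r^{l-1}$. Thus $l\in\Lambda(F,x^*)$, and the first statement and Theorem 3.7 finish the proof. ∎

## 4. $\ell_p$ regularization problem

For $0<p<1$, the BPIREe-$\ell_p$ algorithm of [22] works with
$$
F(x,\varepsilon)=f(x)+\lambda\sum_{j=1}^n(|x_j|+\varepsilon_j^2)^p .
$$
It performs (3.1) with $g=|\cdot|$ and $w_j^{k-1}=\lambda p\big(|x_j^{k-1}|+(\varepsilon_j^{k-1})^2\big)^{p-1}$. For a fixed $\mu\in(0,1)$, the smoothing factors satisfy $0<\varepsilon_j^k\le\varepsilon_j^{k-1}$ and
$$
\varepsilon_j^k=\varepsilon_j^{k-1}\ \text{ if }x_j^k=0,\qquad \varepsilon_j^k\le\sqrt\mu\,\varepsilon_j^{k-1}\ \text{ if }j\in b_k,\ x_j^k\ne0. \tag{4.1}
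$$
The inequality in (4.1) is a further free choice. We show that the exponents still come from the unsmoothed problem.

Throughout this section, $f$ is real analytic and satisfies the first condition of Assumption 1, $F(\cdot,0)$ is coercive, and Assumption 2 and (3.2) hold. The following support property is due to Wang et al. [18, 19] for one block; see also [22].

**Lemma 4.1.** *The sequence $\{x^k\}$ is bounded. There are an index set $I$ and $\tau>0$ such that, for all large $k$, $|x^k_j|\ge\tau$ for $j\in I$, while $x_j^k=0$ and $\varepsilon_j^k$ is constant for $j\notin I$.*

*Proof.* Decreasing $\varepsilon$ decreases $F(x,\varepsilon)$. Hence (3.5) holds when $V_k$ is formed with $F(x^k,\varepsilon^k)$, and $\{x^k\}$ is bounded.

If an update of coordinate $j$ has a nonzero result, its optimality condition bounds $w_j^{k-1}$ by a constant. Thus $|x_j^{k-1}|+(\varepsilon_j^{k-1})^2\ge2\tau$ for a fixed $\tau>0$.

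Let $I$ consist of the coordinates with infinitely many nonzero results. For $j\in I$, (4.1) gives $\varepsilon_j^k\to0$. If $|x_j^k|<\tau$ at a late time, all subsequent updates of $j$ would return zero, which is a contradiction. The assertions for $j\notin I$ follow from the definition of $I$ and (4.1). ∎

Put $F_I(x_I)=f(x_I,0)+\lambda\sum_{j\in I}|x_j|^p$.

**Theorem 4.2.** *The sequence generated by BPIREe-$\ell_p$ converges to a point $x^*$ with support $I$. Either the convergence is R-linear, or $\|x^k-x^*\|\asymp k^{-1/(l-2)}$ for some $l\in\Lambda(F_I,x^*_I)$. This set is a finite subset of $\mathbb Q\cap[3,\infty)$. In particular, $\liminf_k k\|x^k-x^*\|=0$ implies linear convergence.*

*Proof.* Assume $I\ne\emptyset$, since otherwise $x^k=0$ eventually. By Lemma 4.1, there is a constant $c_*$ such that, for large $k$,
$$
\begin{aligned}
0\le F(x^k,\varepsilon^k)-F_I(x^k_I)-c_*&\le C\|\varepsilon_I^k\|^2,\\
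F(x^k,\varepsilon^{k-1})-F(x^k,\varepsilon^k)&\ge c\big(\|\varepsilon_I^{k-1}\|^2-\|\varepsilon_I^k\|^2\big).
\end{aligned}
$$
For $j\in I$, the weight $w_j^k$ differs from $\lambda p|x_j^k|^{p-1}$ by $O((\varepsilon_j^k)^2)$. Over $2T$ iterations, $\|\varepsilon_I\|^2$ is multiplied by at most $\mu$. The proof of Lemma 3.2 therefore shows that $x_I^{2Tt}$ is a descent sequence for $F_I$ at a cluster point $x_I^*$, with
$$
E_t=V_{2Tt}-c_*-F_I(x_I^*),\qquad D_t=\|\varepsilon_I^{2T(t-1)}\|+\sum_{2T(t-1)<k\le2Tt}\|d^k\| .
$$
The two alternatives follow as in Theorem 3.8. Since $F_I$ is analytic near $x_I^*$, its exponents there are rational.

Let $H=\nabla^2F_I(x_I^*)$, and write an arc from Definition 3.3 as $x_I^*+z(r)$ with $\|z(r)\|=r$. Then $Hz=O(r^{l-1}+r^2)$. Since $H$ is symmetric, $|\langle z,Hz\rangle|\le C\|Hz\|^2$. Taylor's formula gives $r^l\lesssim r^{2l-2}+r^3$. As $l>2$, this forces $l\ge3$, just as for analytic gradient flows [5]. ∎

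The two test problems of [22] admit a statement that is uniform in the data.

**Corollary 4.3.** *Let $f(x)=\frac12\|Ax-b\|^2$. For BPIREe with the penalty $\lambda\sum_j\log(1+|x_j|/\epsilon)$, all exponents lie in a finite set of rationals depending only on $n$. For BPIREe-$\ell_p$, they lie in a finite set of rationals depending only on $n$ and $p$.*

*Proof.* Let $I$ be the support of $x^*$. For the log penalty, substitute $x_j=x_j^*\pm(|x_j^*|+\epsilon)z_j$, using the sign of $x_j^*$ when $j\in I$. Near $z=0$, the objective becomes
$$
Q(z)+\lambda\sum_{j\in I}\log(1+z_j)+\lambda\sum_{j\notin I}\log(1+|z_j|),
$$
where $Q$ is a quadratic polynomial. For the $\ell_p$ penalty, the substitution $x_j=x^*_j(1+z_j)$ turns $F_I$ into $Q(z)+\sum_{j\in I}\lambda_j(1+z_j)^p$.

On $\|z\|<\frac12$, these are finitely many globally subanalytic families, whose parameters are the coefficients of $Q$ and the numbers $\lambda,\lambda_j$. Apply Lemma 3.4(i). ∎

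## 5. Examples

We take $g\equiv0$, $h(t)=t$, scalar blocks and a constant stepsize $\alpha=1/(2L)$, where $L$ bounds the block Lipschitz constants.

**Example 5.1 (the order or the extrapolation selects the exponent).** Let $2<l_1<\dots<l_q$ with $q\ge2$, and put
$$
F=\sum_{j=2}^q\big(|x_j+y_j|^{l_1}+|x_j-y_j|^{l_j}\big).
$$
Each power is continued affinely outside $[-1,1]$. Then $F$ is convex and tame, and Assumption 1 holds. (For $q=1$, the function $|x|^{l_1}$ has spectrum $\{l_1\}$.)

*We have $\Lambda(F,0)=\{l_1,\dots,l_q\}$. In each of the following settings there is a nonempty open set of initial points, from each of which every $l_j$ is attained by some run satisfying Assumption 3:*

(a) *$\beta_k=0$, and the order is free subject to $T=3(q-1)$;*

(b) *the order is cyclic, and $\beta_k\in\{0,\bar\beta\}$, where $\bar\beta\in(0,\frac16)$ is any fixed number.*

*For $q=2$, there are also runs with exponent $l_1$ along which neither the secants nor $F/r^{l_1}$ converge, where $r$ is the distance to the origin.*

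*Proof.* In suitable linear coordinates, $F$ is a sum of terms $|z_i|^{p_i}$. Along an arc from Definition 3.3, some term satisfies $|z_i|^{p_i}\asymp r^l$. Then $r^l/|z_i|\lesssim\sigma\lesssim r^{l-1}$, so $|z_i|\asymp r$ and $l=p_i$. The coordinate axes give the reverse inclusion.

The pairs $(x_j,y_j)$ evolve independently, and we visit them in rotation, with one update per visit. Consider one pair and write
$$
u=x+y,\quad v=x-y,\quad l=l_j,\quad P=l_1|u|^{l_1-2}u,\quad Q=l|v|^{l-2}v .
$$
The two partial derivatives are $P+Q$ and $P-Q$.

*A steered pair.* In the cone $|v|\le u$, we have $Q=o(P)$ as $u\downarrow0$. Put $\omega=\alpha P=o(u)$.

In setting (a), use rounds of updates $(x,y,x)$ or $(x,y,y)$. In setting (b), use rounds $(x,y,x,y)$, with $\beta_k=\bar\beta$ at either the third or the fourth update and $\beta_k=0$ otherwise. One round gives
$$
u^+=u-A\omega+o(\omega),\qquad v^+=v\pm B\omega+o(\omega), \tag{5.1}
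$$
with the sign at our disposal. Here $(A,B)=(3,1)$ in (a), and $(A,B)=(4+\bar\beta,\bar\beta)$ in (b). Each update lowers a coordinate along a segment where its partial derivative is positive, so $F$ decreases.

Let $\xi=B/(2A)$ and start in the open set
$$
0<u<u_0,\qquad \xi u/2<|v|<\xi u,
$$
with $u_0$ small. Choose the sign in (5.1) opposite to that of $v$. If $|v|\le\xi u$, then
$$
|v^+|\le\max\{|v|-B\omega,\ B\omega\}+o(\omega)\le\xi u^+ .
$$
The pair thus stays in the cone $|v|\le\xi u$. There $u-u^+\asymp u^{l_1-1}$, so its norm has order $k^{-1/(l_1-2)}$.

*An unsteered pair.* From the same initial point, alternate $x$ and $y$ with $\beta_k=0$. The objective decreases, so the pair stays near zero. The Hessian tends to zero at the origin, so a sweep gives
$$
(u^+,v^+)=(u,v)-2\alpha(P,Q)+o(|P|+|Q|).
$$
The quantity $Z=|v|-\xi|u|/2$ is initially positive, and
$$
Z^+\ge Z-3\alpha|Q|+\tfrac12\xi\alpha|P| .
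$$
If $|v|\le\xi|u|$, then $Q=o(P)$ and $Z^+\ge Z$. Otherwise $|v|\le2Z$. In both cases $Z^+\ge Z-CZ^{l-1}>0$, and hence $|v|\ge Z\gtrsim k^{-1/(l-2)}$. Theorem 3.8, applied to this pair, gives the matching upper bound.

Steering all pairs now gives the exponent $l_1$. Steering all but the $j$th gives $l_j$.

*Oscillation.* Let $q=2$ and $\zeta=v/u$. By (5.1),
$$
\zeta^+-\zeta=\big(\pm B+A\zeta+o(1)\big)\,\omega/u .
$$
For $|\zeta|\le\xi$ we have $|A\zeta|\le B/2$. Also $\omega/u\to0$ and $\sum\omega/u=\infty$. We may therefore keep each sign until $\zeta$ passes the corresponding value $\pm\xi/2$, and then switch. The pair stays in the cone $|v|\le\xi u$, and the cluster points of $\zeta$ fill $[-\xi/2,\xi/2]$. Neither the secant nor
$$
F/r^{l_1}\sim\big(2/(1+\zeta^2)\big)^{l_1/2}
$$
has a limit. ∎

**Example 5.2 (the KL rate can be far from every run).** For even $N\ge6$, define near the origin of $\mathbb R^2$, in polar coordinates,
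$$
F=r^4\sin^N\varphi-r^{N+4}.
$$
This function is $C^2$ and semialgebraic, and it can be modified away from the origin to satisfy Assumption 1. The origin is an isolated critical point: the angular derivative vanishes only on the axes, where the radial derivative is nonzero for small $r>0$.

On the curve $\sin\varphi=2r$ we have $F\asymp r^{N+4}$ and $\|\nabla F\|\lesssim r^{N+2}$. Every KL exponent is therefore at least $(N+2)/(N+4)$, and (1.2) gives at best $O(k^{-2/N})$.

On the other hand, $\langle\nabla F(z),z\rangle\le4F(z)$. Along an arc from Definition 3.3, (2.1) gives
$$
(l+o(1))F(\gamma)=r\langle\nabla F(\gamma),\gamma'\rangle=\langle\nabla F(\gamma),\gamma\rangle+o(r^l).
$$
Hence $l\le4$, while $F\le r^4$ gives $l\ge4$. So every run that converges sublinearly to the origin has the exact rate $k^{-1/2}$, however large $N$ is. Such runs exist: start on the vertical axis near the origin and take $\beta_k=0$.

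**Example 5.3 (a KL exponent is not enough).** Near zero, $F(x)=x^4\log(1/|x|)$ has KL exponent $\frac34$ but is not tame. For gradient descent, $z_k=(x^k)^{-2}$ satisfies $z_{k+1}-z_k\asymp\log z_k$. Hence $|x^k|\asymp(k\log k)^{-1/2}$, which is not a power of $k$.

## 6. Conclusions

We have shown that, on a tame problem, the free choices in BPIREe produce either linear convergence or one of finitely many exact power rates. The same is true of its $\ell_p$ version and of all descent sequences in the standard KL framework. The admissible exponents are determined by the objective, while the block order and the extrapolation can decide which of them occurs. The two-sided estimates cannot in general be replaced by asymptotic equalities. Every exponent of the spectrum is attained by some descent sequence, but we have not characterized which of them BPIREe itself can reach for a prescribed objective and partition.

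## Appendix A. Proof of Lemma 3.4

We bound the variation of $F$ by the length of a definable curve, as in Kurdyka [7], but we do so on each sphere separately.

Let $\pi=(z,K)$, where $z\in B\cap\operatorname{dom}F$ and $K>0$. For a family of functions, include its parameter in $\pi$. For $r>0$, let $W(\pi,r)$ be the set of all real $\tau>0$ for which some $x\in B$ satisfies
$$
\|x-z\|=r,\qquad F(x)-F(z)=\tau,\qquad r\sigma(x)\le K\tau .
$$
These sets form a definable family, so they have a bounded number of connected components. Choose such a point $x(\pi,r,\tau)$ definably.

Fix $(\pi,r)$. Each coordinate of the curve $\tau\mapsto x(\pi,r,\tau)$ ranges in an interval of length $2r$. Its level sets have a uniformly bounded number of components, and all but finitely many of them are finite. Hence the $C^1$ pieces of the curve have total length at most $N_1r$, with $N_1$ independent of $(\pi,r)$.

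By Lemma 2.3(iii), for all but finitely many $\tau\in W(\pi,r)$,
$$
1\le\sigma(x)\,\|\partial_\tau x\|\le\frac{K\tau}{r}\,\|\partial_\tau x\| .
$$
Integration gives
$$
\int_{W(\pi,r)}\frac{d\tau}{\tau}\le KN_1. \tag{A.1}
$$
Thus each component of $W(\pi,r)$ has positive finite endpoints, whose ratio is at most $e^{KN_1}$.

For fixed $\pi$, the number of components is constant for small $r$. Their midpoints $\tau_i(\pi,r)$, listed in increasing order, are definable in $(\pi,r)$. By Lemma 2.3(ii),
$$
\tau_i(\pi,r)\sim c_ir^{l_i},
$$
where all $l_i$ belong to one finite set $S$ independent of $\pi$. Call these $l_i$ the exponents of $\pi$. By (A.1), every $\tau$ in the $i$th component satisfies $\tau\asymp r^{l_i}$, with constants depending only on $\pi$.

(i) Let $l\in\Lambda(F,z)$, with an arc $\gamma(r)$ as in Definition 3.3. For $K$ large enough, $F(\gamma(r))-F(z)\in W((z,K),r)$ for all small $r$. Hence $l$ is an exponent of $(z,K)$, and $l\in S$. The set $S$ is rational in the globally subanalytic case.

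(ii) Take $\pi=(x^*,K)$. For small $\eta_0$ and $r<\eta_0$, the components with $l_i\le2$ lie strictly above $\eta_0r^2$. If $l_i>2$, the arc $r\mapsto x(\pi,r,\tau_i(\pi,r))$ shows that $l_i\in\Lambda(F,x^*)$. The estimate $\tau\asymp r^{l_i}$ proves the assertion.

(iii) Let $l_i>0$ be an exponent of $(x^*,K)$, and let $\gamma(r)=x(\pi,r,\tau_i(\pi,r))$. Lemma 2.3(iii) gives $r\tau_i'/\tau_i\le K\|\gamma'\|$, so $l_i\le K$ by (2.1).

For $K\le1$ we have $W((x^*,K),r)\subset W((x^*,1),r)$. Hence every exponent of $(x^*,K)$ is an exponent of $(x^*,1)$. Choose $K\le1$ smaller than all positive exponents of $(x^*,1)$. Then $(x^*,K)$ has no positive exponent, so $W((x^*,K),r)$ stays away from zero as $r\downarrow0$. Therefore $r\sigma(x)>KG(x)$ whenever $r$ and $G(x)>0$ are small enough. ∎
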